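# Dominance guarantees for Johnson's algorithm under reordering of the variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Twitto [Y. Twitto, Dominance guarantees for above-average solutions, Discrete Optimization 5 (2008) 563–568] proved that Johnson's algorithm for weighted MAXSAT, run in a fixed order of the $n$ variables, has dominance number exactly $n+1$. We ask how far this can be improved by changing the order. For a uniformly random order, we construct instances on which the output dominates at most $\exp(n^{1/3+o(1)})$ assignments with high probability. As in Twitto's example, the objective function is constant outside a small exceptional set, and the algorithm ends below that constant. We prove that the exponent $1/3$ is optimal for the size of such an exceptional set. On arbitrary instances, the output for a random order dominates $n^{\Omega(\log n)}$ assignments with high probability, and the best of all $n!$ orders has dominance number between $2^{\Omega(\sqrt n)}$ and $n^{O(1)}(3/2)^n$.

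*Keywords:* Combinatorial optimization; Domination analysis; Method of conditional expectations; Random order; Polynomial method

## 1. Introduction

Domination analysis measures a heuristic by the number of solutions that its output is guaranteed to match or beat. Johnson's algorithm [9] for MAXSAT always returns an assignment of at least average value. Nevertheless, Twitto [13] showed that on a weighted instance this assignment may dominate only $n+1$ of the $2^n$ assignments.

Twitto's instance is tailored to the order in which the variables are processed, and Johnson's algorithm works in any order. Reordering is known to improve its approximation ratio [5]. It is therefore natural to ask whether the poor dominance is only an effect of fixing the order in advance.

For instances of Twitto's kind, in which all but a few assignments are optimal, it is: we show that a random order finds an optimum unless exponentially many assignments are non-optimal. Our main result is that this protection disappears when a few assignments may also be *better* than the rest. We construct an objective function that is constant outside $\exp(n^{1/3+o(1)})$ assignments, and on which almost every order leads to a value below that constant. We also prove that no such example exists with an exponent smaller than $1/3$.

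For unrestricted instances our bounds do not match, but they separate three regimes. A deterministic rule that only compares polynomially many conditional expectations has at most a polynomial dominance number. A random order has a superpolynomial one. The best order has a still larger one, yet its dominance ratio is exponentially small.

Section 1.1 reviews earlier work and Section 1.2 fixes the terminology. The results are stated in Section 2 and proved in Section 3. Section 4 lists what remains open.

### 1.1. Previous work

Gutin, Vainshtein and Yeo [7] and Alon, Gutin and Krivelevich [2] established large dominance ratios for MAX $r$-SAT with $r$ fixed. Twitto [13] settled the case of unbounded clauses and a fixed order. His lower bound of $n+1$ holds for every order. We know of no other published dominance bounds for reordered versions of the algorithm on general weighted instances.

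The order has been studied for other measures. Chen, Friesen and Zheng [4] showed that the approximation ratio of Johnson's algorithm is $2/3$. Costello, Shapira and Tetali [5] proved that a random order raises it by a positive constant, and Poloczek and Schnitger [11] proved that it stays below $3/4$. Berend, Golan and Twitto [3] proposed a greedy order and evaluated it experimentally.

We borrow two techniques. Our construction counts variables by nested subsampling and interpolation on short windows, as in the probabilistic polynomials of Alman and Williams [1]. That idea alone leads to the exponent $1/2$; we reach $1/3$ by making the algorithm store information in its own partial assignment. The matching lower bound multiplies a space of low-degree polynomials by a fixed polynomial and counts dimensions. This goes back to Smolensky [12]. Its combination with matrix norms appears in the recent work on influences of rational functions and polynomial threshold functions [6,10].

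### 1.2. Definitions

An instance of MAXSAT is a multi-set of clauses over $x_1,\dots,x_n$. As in [13], clause lengths and multiplicities are unrestricted. The objective function $g$ counts the satisfied clauses. An assignment $z$ *dominates* $z'$ if $g(z)\ge g(z')$. The dominance number $F(n)$ of a deterministic heuristic is the minimum, over all instances on $n$ variables, of the number of assignments dominated by its output.

Given an order of the variables, Johnson's algorithm sets them one at a time. Each variable receives the value that maximizes the conditional expectation of $g$ when the remaining variables are uniformly random. Ties are resolved in favor of *true*.

**Definition 1.1.** $F_{\rm rand}(n)$ is the largest $F$ such that, on every instance with $n$ variables, at least half of the orders yield an output dominating at least $F$ assignments. $F_{\rm best}(n)$ is the largest $F$ such that, on every such instance, at least one order does so.

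**Definition 1.2.** Let $K<2^{n-1}$. An instance is *$K$-flat* if $g$ takes the same value on all but at most $K$ assignments. This value is the *plateau*.

An assignment whose value is below the plateau dominates at most $K$ assignments. Twitto's instance is $(n+1)$-flat, and its plateau is the optimum.

Logarithms are to base 2. All $o(1)$ terms are uniform over the instances.

## 2. Main results

Our first theorem limits what a random order can achieve.

**Theorem 2.1.** *For every sufficiently large $n$ there is a $K$-flat instance, with*
$$K=\exp\big(O(n^{1/3}\log^5 n)\big)$$
*and at most $nK$ distinct clauses, on which Johnson's algorithm in random order ends below the plateau with probability at least $1-1/n$. In particular, $F_{\rm rand}(n)\le\exp(O(n^{1/3}\log^5 n))$.*

For flat instances, the exponent cannot be reduced.

**Theorem 2.2.** *There is a constant $c>0$ such that, on every $K$-flat instance with*
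$$K\le\exp\big(c\,n^{1/3}/\log^{2/3}n\big),$$
*Johnson's algorithm in random order ends below the plateau with probability $o(1)$.*

Thus the number of exceptional assignments needed to drive a random order below the plateau is $\exp(n^{1/3+o(1)})$. The construction has to use assignments above the plateau, as the next theorem shows.

**Theorem 2.3.** *If at most $2^{n/50}$ assignments are non-optimal, then Johnson's algorithm in random order finds an optimal assignment with probability $1-o(1)$.*

Without any assumption on the instance, a random order still improves on $n+1$ by more than any polynomial factor.

**Theorem 2.4.** *On every instance, with probability $1-o(1)$, the output of Johnson's algorithm in random order dominates more than $n^{(\log n)/200}$ assignments.*

The upper bound in the following theorem applies to every way of choosing the order, regardless of its computational cost.

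**Theorem 2.5.** *For every sufficiently large $n$,*
$$2^{\sqrt n/8-1}\le F_{\rm best}(n)\le 500\,n^3(3/2)^n .$$

Finally, Twitto's upper bound is the case $q=n$ of a general fact. A *subcube* is a set of assignments obtained by fixing some of the variables.

**Theorem 2.6.** *Suppose that a deterministic heuristic accesses the instance only by asking, adaptively, for at most $q$ differences $E[g\mid Q]-E[g\mid Q']$, where $Q,Q'$ are subcubes. Then $F(n)\le q+1$.*

For example, consider the greedy order that always picks a variable whose two conditional expectations differ most (cf. [3]). With a fixed tie-breaking rule, it has $F(n)\le n(n+1)/2+1$.

## 3. Proofs

We identify an assignment with the set $z\subseteq[n]$ of its false variables, and write $X+i$ and $X-i$ for adding and removing an element. A *cost function* of an instance is a positive multiple $h$ of $\theta-g$, for any constant $\theta$.

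Every rational-valued function $h$ is a cost function of some instance. Indeed, scale $h$ to be integral. If $h(z)>0$, take $h(z)$ copies of the clause violated only by $z$. If $h(z)<0$, take $|h(z)|$ copies of each of $n$ clauses, the $i$th being violated exactly by the assignments that first differ from $z$ at $x_i$. The number of violated clauses is then $h$ plus a constant. If $h$ has at most $K$ nonzero values, the instance is $K$-flat and has at most $nK$ distinct clauses.

A *state* is a pair $(Z,U)$ of disjoint sets. The variables in $Z$ have been set to false, those in $U$ are free, and the others have been set to true. Put
$$H(Z,U)=\sum_{Z\subseteq z\subseteq Z\cup U}h(z).$$
For $i\in U$ we have
$$H(Z,U)=H(Z,U-i)+H(Z+i,U-i). \tag{3.1}$$
On processing $x_i$, the algorithm moves to whichever of the two states on the right has the smaller sum. Hence the new value of $H$ is at most half the old one. We call a run *positive* if its output $z$ satisfies $h(z)>0$. In a positive run, $H>0$ at every state.

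**Proof of Theorem 2.1.** The algorithm keeps choosing *true* as long as $H$ behaves like $\Lambda^{|U|}$ for a large $\Lambda$. A polynomial of low degree can imitate this function if a few statistics of $U$ are known approximately. These statistics drift during the run. We therefore divide the run into rounds, and in each round make the algorithm record the statistics for use in the next.

*Step 1: the statistics.* Let $C_0$ be a large constant, and set
$$L=\lfloor\log n\rfloor+1,\quad B=L(L+1),\quad J=\lceil n^{1/3}\rceil,\quad M=\lceil C_0\log n\rceil,$$
$$\rho=(4B+1)JM=\Theta(n^{1/3}\log^3n),\qquad \Lambda=100\cdot12^n .$$
For $X\subseteq[n]$ and $0\le a<L$, let
$$\delta_a(X)=\big|\{i\in X:2^a\mid i\}\big|-2\,\big|\{i\in X:2^{a+1}\mid i\}\big|,$$
and let $\delta(X)=(\delta_0(X),\dots,\delta_{L-1}(X))$. Each $\delta_a$ is a linear function of the indicator vector of $X$, with coefficients in $\{0,\pm1\}$. Moreover, $|\delta_a([n])|\le1$ and $|X|=\sum_a2^a\delta_a(X)$.

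Fix a Gray code, that is, a bijection from the integers in $[-2^L,2^L)$ to $\{0,1\}^{L+1}$ under which consecutive integers differ in one bit. Let $\omega(X)\in\{0,1\}^B$ be the concatenation of the codewords of the $L$ integers $\lfloor\delta_a(X)/(10\rho)\rfloor$.

*Step 2: the registers.* Choose disjoint *classes* of $JM$ variables each: a *clock* $C$, and classes $R_{j,b,\beta}$ for $2\le j\le J+1$, $1\le b\le B$ and $\beta\in\{0,1\}$. They use $O(n^{2/3}\log^3n)$ variables in total. Let $R_j=\bigcup_{b,\beta}R_{j,b,\beta}$, and put $R_1=R_{J+2}=\emptyset$.

For $1\le j\le J+1$, partition $[n]$ into
$$A_j=C\cup R_j,\qquad R_{j+1},\qquad D_j=[n]\setminus(A_j\cup R_{j+1}).$$
The first two parts consist of at most $4B+1$ classes, and so contain at most $\rho$ variables.

For $j\ge2$, a set $z$ *stores* a word of length $B$ in $R_j$. Its $b$th bit is 1 if $|z\cap R_{j,b,1}|>|z\cap R_{j,b,0}|$, and 0 otherwise. Decode this word into $L$ integers, multiply them by $10\rho$, and call the resulting vector $c_j(z)$. Put $c_1(z)=0$.

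A set $X\subseteq D_j$ *selects* a variable $i\in R_{j+1,b,\beta}$ if the $b$th bit of $\omega(X)$ is $\beta$. Put $\mu_i(X)=1/2$ if $X$ selects $i$, and $\mu_i(X)=2$ otherwise.

*Step 3: the instance.* Fix $j$, a vector $c\in\mathbb Z^L$ and a set $Y\subseteq R_{j+1}$. The quantity $\Lambda^{|X|}\prod_{i\in Y}\mu_i(X)$ depends on $X\subseteq D_j$ only through $\delta(X)$. Interpolate it on the integer box of radius $20\rho$ around $c$, using degree at most $40\rho$ in each of the $L$ coordinates, and substitute $\delta(X)$. This gives a function
$$p_{j,c,Y}(X)=\sum_{v\subseteq X}\hat p_{j,c,Y}(v),\qquad X\subseteq D_j,$$
whose coefficients are rational and vanish for $|v|>40\rho L$, such that
$$p_{j,c,Y}(X)=\Lambda^{|X|}\prod_{i\in Y}\mu_i(X)\qquad\text{whenever }\|\delta(X)-c\|_\infty\le20\rho. \tag{3.2}$$

For a small rational $\varepsilon>0$, to be chosen below, define
$$h(z)=\sum_{\substack{1\le j\le J+1\\ |z\cap C|<jM}}\varepsilon^{\,j(n+1)+|z\cap A_j|}\;\hat p_{j,\,c_j(z),\,z\cap R_{j+1}}(z\cap D_j). \tag{3.3}$$
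Then $h(z)=0$ for $|z|>40\rho L+\rho$. Hence $h$ has at most $(n+1)^{41\rho L}=\exp(O(n^{1/3}\log^5n))$ nonzero values. It remains to show that the run is positive with probability at least $1-1/n$.

*Step 4: a single decision.* A state $(Z,U)$ belongs to *round* $j$ if $(j-1)M\le|Z\cap C|<jM$. For such a state put $X=(Z\cup U)\cap D_j$. Call the state *valid* if
$$\|\delta(X')-c_j(Z)\|_\infty\le20\rho\qquad\text{whenever }U\cap D_j\subseteq X'\subseteq X.$$
Put also
$$e(Z)=j(n+1)+|Z\cap A_j|,\qquad \pi(X')=\prod_{i\in Z\cap R_{j+1}}\mu_i(X')\prod_{i\in U\cap R_{j+1}}\big(1+\mu_i(X')\big),$$
and $\Psi(Z,U)=\Lambda^{|X|}\pi(X)$. Note that $2^{-n}\le\pi(X')\le3^n$.

Let the state be valid, and regard $H(Z,U)$ as a polynomial in $\varepsilon$. Indices smaller than $j$ do not occur in (3.3) for any $z\supseteq Z$. Larger indices give exponents greater than $e(Z)$. Thus all exponents are at least $e(Z)$, and equality holds exactly for the index $j$ and the sets $z$ with $z\cap A_j=Z\cap A_j$. These sets have $c_j(z)=c_j(Z)$.

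Sum over $z\cap D_j$ by inclusion–exclusion, apply (3.2), and then sum over $z\cap R_{j+1}$. The coefficient of $\varepsilon^{e(Z)}$ becomes
$$\sum_{U\cap D_j\subseteq X'\subseteq X}(-1)^{|X\setminus X'|}\Lambda^{|X'|}\pi(X').$$
The term $X'=X$ is $\Psi(Z,U)$. The other terms total at most $2^n6^n\Psi(Z,U)/\Lambda=\Psi(Z,U)/100$ in absolute value. Observe also that, for $i\in U\cap A_j$, all exponents in $H(Z+i,U-i)$ exceed $e(Z)$.

There are finitely many states. We may therefore fix $\varepsilon$ so that every valid state satisfies
$$0.9\le\frac{H(Z,U)}{\varepsilon^{e(Z)}\Psi(Z,U)}\le1.1,\qquad \frac{|H(Z+i,U-i)|}{\varepsilon^{e(Z)}\Psi(Z,U)}\le0.1\quad(i\in U\cap A_j). \tag{3.4}$$
By (3.1) and (3.4), at a valid state of round $j$ the algorithm treats $x_i$ as follows.

(a) If $i\in A_j$, it chooses *false*, since $H(Z+i,U-i)<H(Z,U)/2$.

(b) If $i\in R_{j+1}$, it chooses *false* exactly when $X$ selects $i$. Indeed, $(Z+i,U-i)$ is valid, with the same $e$ and $X$. Its value of $\Psi$ is $\frac13\Psi(Z,U)$ if $i$ is selected, and $\frac23\Psi(Z,U)$ otherwise. Finally, $\frac{1.1}{0.9}\cdot\frac13<\frac12<\frac{0.9}{1.1}\cdot\frac23$.

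(c) If $i\in D_j$, it chooses *true*, provided that $(Z,U-i)$ is also valid. This is because $\Psi(Z,U-i)\le6^n\Psi(Z,U)/\Lambda$.

*Step 5: typical orders.* Call an order *typical* if every set $I$ of at most $2n/J$ consecutive variables in it satisfies $\|\delta(I)\|_\infty\le\rho$, and
$$\Big|\,|I\cap Q|-|I|\,JM/n\,\Big|\le M/10\qquad\text{for every class }Q. \tag{3.5}$$
The Chernoff–Hoeffding bounds hold for sampling without replacement [8]. For a given interval of positions, the first condition fails with probability at most $2L\exp(-\Omega(\rho^2J/n))=n^{-\omega(1)}$. For a given interval and class, the mean of $|I\cap Q|$ is at most $2M$, so (3.5) fails with probability at most $2\exp(-\Omega(M))$. For large $C_0$, a union bound shows that the order is typical with probability at least $1-1/n$.

*Step 6: the run.* Fix a typical order. Consider the *intended run*, which makes the choices described in (a)–(c) without checking validity. We show that all its states are valid, as are the states $(Z,U-i)$ needed in (c). By induction the algorithm then follows the intended run, and (3.4) at the final state shows that the run is positive.

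Assign each step to the round of the state preceding it. Clock variables are always set to false. Hence each of the rounds $1,\dots,J$ processes exactly $M$ of them, and round $J+1$ processes none. By (3.5):

- every round has fewer than $2n/J$ steps;
- every round processes at most $1.2M$ variables of each class;
- each of the first $J$ rounds processes at least $0.8M$ variables of each class;
- in any initial part of a round, the numbers processed from two classes differ by at most $0.2M$.

In particular, $|Z|\le(J+1)(4B+1)\cdot1.2M\le2\rho$ throughout. So every set $X'$ in the definition of validity differs from $U$ in at most $3\rho$ elements. For the state $(Z,U-i)$ it differs from $U$ in at most $3\rho+1$ elements. It therefore suffices to prove that
$$\|\delta(U)-c_j(Z)\|_\infty\le16\rho\qquad\text{at every state of round }j. \tag{3.6}$$

In round 1 the left side is at most $\rho+1$. Now let $j\le J$, and let $U_j$ be the free set at the beginning of round $j$. During that round, $\delta_a(X)$ stays within $4\rho$ of $\delta_a(U_j)$. Hence $\lfloor\delta_a(X)/(10\rho)\rfloor$ takes one value or two consecutive values, and at most one bit of its codeword varies.

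Suppose that the $b$th bit of $\omega(X)$ equals $\beta$ throughout round $j$. No variable of $R_{j+1}$ is set to false before this round. During it, at least $0.8M$ variables of $R_{j+1,b,\beta}$ are set to false, and none of $R_{j+1,b,1-\beta}$. During round $j+1$ this lead shrinks by at most $0.2M$. So the stored bit equals $\beta$ throughout round $j+1$.

Consequently, at every state of round $j+1$, the $a$th stored integer is one of the values that $\lfloor\delta_a(X)/(10\rho)\rfloor$ took in round $j$. This holds however the one varying bit is read. Thus $\|c_{j+1}(Z)-\delta(U_j)\|_\infty\le14\rho$. Since $\|\delta(U)-\delta(U_j)\|_\infty\le2\rho$, inequality (3.6) follows for round $j+1$. $\square$

The lower bounds in Theorems 2.2–2.5 share the following setting. Let $h$ be a cost function, and let $S$ be a set of at most $K$ assignments outside which $h\le0$. Fix positive integers $d$ and $m\le n$, and stop the algorithm when $m$ variables are free.

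Two assignments in the current subcube differ only in free variables, and these form a uniformly random $m$-set. Hence, except with probability at most $K^2(m/n)^{d+1}$, any two members of $S$ in the subcube differ in at most $d$ variables. We then call the run *localized*.

If the subcube misses $S$, the run is not positive. Otherwise, choose a member of $S$ in it. By negating variables we may assume that this member makes all free variables true. (Negation affects only the tie-breaking rule, which we shall not use.) A localized run now has two properties:

- if it is positive, it sets at most $d$ of the last $m$ variables to false;
- at this and every later state $(Z,U)$, we have $Z\cup w\notin S$ for all $w\subseteq U$ with $|w|>d$.

For such a state, put $c_w=h(Z\cup w)$ and
$$G(T)=H(Z,U\setminus T)=\sum_{w\subseteq U\setminus T}c_w,\qquad T\subseteq U. \tag{3.7}$$
An *edge* is a pair $(T,i)$ with $i\in U\setminus T$. It is *halving* if $0<2G(T+i)\le G(T)$. A sequence $i_1,\dots,i_\ell$ of distinct elements of $U$ is *halving* if all the edges $(\{i_1,\dots,i_t\},i_{t+1})$, $0\le t<\ell$, are halving.

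Divide the next $s\ell\le m$ steps into $s$ *stretches* of $\ell$ steps, and define $G$ for each stretch from the state at its beginning. If a positive run sets all variables of a stretch to true, that stretch is halving. So *a positive localized run has at most $d$ non-halving stretches.* If each stretch, given the past, is non-halving with probability at least $\eta$, then
$$\Pr[\text{the run is positive}]\le K^2(m/n)^{d+1}+\Pr[\mathrm{Bin}(s,\eta)\le d]. \tag{3.8}$$
The last term is $o(1)$ if $d\to\infty$ and $s\eta\ge2d$.

For Theorem 2.2 we need to know that a polynomial of degree $d$ cannot keep halving for much more than $d^2$ random steps.

**Lemma 3.1.** *Let $\eta=10^{-6}$, $d\ge1$ and $2\le\ell\le|U|$, and suppose that $d\log\ell\le\eta\sqrt\ell$. Let $G(T)$ be a real polynomial of degree at most $d$ in the indicator vector of $T\subseteq U$. Then a uniformly random sequence of $\ell$ distinct elements of $U$ is halving with probability at most $1-\eta$.*

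**Proof.** Suppose not. Note that $\ell\ge10^{12}$.

*Step 1: a cube in which almost every edge is halving.* For $|T|\le\ell$, let $a(T)$ be the fraction of orderings of $T$ that are halving, with $a(\emptyset)=1$. For the random sequence, put $T_t=\{i_1,\dots,i_t\}$ and $a_t=a(T_t)$. Then $E\,a_t\ge1-\eta$ for all $t\le\ell$.

Let $Y_t=a_t$ if $(T_t,i_{t+1})$ is halving, and $Y_t=0$ otherwise. Given $T_{t+1}$, the element $i_{t+1}$ is uniform in it, so $E[Y_t\mid T_{t+1}]=a_{t+1}$. Telescoping gives
$$\sum_{t<\ell}E(a_t-Y_t)\le\eta,\qquad \sum_{t<\ell}E(Y_t-a_{t+1})^2=\sum_{t<\ell}\big(EY_t^2-Ea_{t+1}^2\big)\le1-Ea_\ell^2\le2\eta .$$

Choose $\tau$ uniformly in $(0,1)$, and let $\mathcal A=\{T:a(T)>\tau\}$. Then $G>0$ on $\mathcal A$. Call an edge $(T,i)$ *regular* if neither $T$ nor $T+i$ lies in $\mathcal A$, or if both do and the edge is halving.

Given the sequence, the edge $(T_t,i_{t+1})$ is irregular with probability $|a_t-a_{t+1}|$ if it is halving, and $\max(a_t,a_{t+1})$ otherwise. In both cases this is at most $(a_t-Y_t)+|Y_t-a_{t+1}|$. By the Cauchy–Schwarz inequality, the unconditional probabilities $p_t$ satisfy
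$$\sum_{t<\ell}p_t\le\eta+\sqrt{2\eta\ell}\le3\sqrt{\eta\ell}.$$

Choose $r$ uniformly among the odd integers in $[\ell/2,\ell]$, of which there are at least $\ell/5$. Then choose a uniformly random $r$-set $V\subseteq U$. The expected fraction of subsets of $V$ outside $\mathcal A$ is at most $\eta$. Since $\sum_{k\ge0}\binom kt2^{-k}=2$, the expected fraction of irregular edges inside $V$ is
$$E_r\sum_t\binom{r-1}t2^{-(r-1)}p_t\le\frac{10}{\ell}\sum_tp_t\le30\sqrt{\eta/\ell}.$$
By Markov's inequality, we can fix $\tau$, $r$ and $V$ so that both fractions are at most three times these bounds. Write $N=2^r$. Then at most $3\eta N$ subsets of $V$ lie outside $\mathcal A$, and at most $45\sqrt{\eta r}\,N$ of the $rN/2$ edges are irregular.

*Step 2: a weighted space of polynomials.* Let $k=\lceil\log r\rceil$, so that $kd\le2\eta\sqrt\ell\le3\eta\sqrt r$. Define a positive function on the subsets of $V$ by
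$$W(T)=\begin{cases}G(T)^k,&T\in\mathcal A,\\ r^{-|T|},&T\notin\mathcal A.\end{cases}$$
On every regular edge, $W(T+i)\le W(T)/r$.

We work in the $N$-dimensional space of real functions on the subsets of $V$, with the standard inner product. Let $\mathcal P_t$ be the subspace of polynomials of degree at most $t$, and let $u=(r-1)/2$, so that $\dim\mathcal P_u=N/2$. Let $P$ and $P_0$ be the orthogonal projections onto $W\mathcal P_u$ and $\mathcal P_u$. By symmetry, all diagonal entries of $P_0$ equal $1/2$.

We shall use twice the fact that the trace of a product of two orthogonal projections is at least the dimension of the intersection of their ranges.

If $f\in\mathcal P_{u-kd}$ vanishes outside $\mathcal A$, then $Wf=G^kf$ lies in both $W\mathcal P_u$ and $\mathcal P_u$. Since $\binom rt\le N/\sqrt r$ for all $t$, these functions form a space of dimension at least
$$N/2-kdN/\sqrt r-3\eta N\ge N/2-6\eta N .$$
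Therefore
$$\sum_T\big(P(T,T)-\tfrac12\big)^2\le\operatorname{tr}\big((P-P_0)^2\big)=N-2\operatorname{tr}(PP_0)\le12\eta N. \tag{3.9}$$

*Step 3: two estimates of a trace.* For $i\in V$, let $Q_i$ be the orthogonal projection onto the space of functions $Wf$ with $f$ independent of the $i$th coordinate. Its range meets $W\mathcal P_u$ in dimension at least
$$\sum_{t\le u}\binom{2u}t=\frac N4+\frac12\binom{2u}u\ge\frac N4+\frac N{8\sqrt r}.$$
Hence
$$\sum_{i\in V}\operatorname{tr}(PQ_i)\ge\frac{rN}4+\frac{\sqrt r\,N}8. \tag{3.10}$$

On the other hand, the range of $Q_i$ has an orthonormal basis with one vector $v=\alpha\mathbf e_T+\beta\mathbf e_{T+i}$ for each edge $(T,i)$. Here $\mathbf e_T$ denotes a standard basis vector, $\alpha,\beta>0$, and $\beta/\alpha=W(T+i)/W(T)$. The left side of (3.10) is the sum of $\langle Pv,v\rangle$ over all edges.

On a regular edge $\beta\le1/r$. The entries of $P$ lie in $[-1,1]$, so $\langle Pv,v\rangle\le P(T,T)+3/r$. On an irregular edge $\langle Pv,v\rangle\le1\le P(T,T)+1$. Thus
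$$\sum_{i\in V}\operatorname{tr}(PQ_i)\le\sum_T(r-|T|)P(T,T)+\frac{3N}2+45\sqrt{\eta r}\,N .$$
We have $\operatorname{tr}P=N/2$, $\sum_T(r/2-|T|)=0$ and $\sum_T(r/2-|T|)^2=rN/4$. Together with (3.9) and the Cauchy–Schwarz inequality, these give
$$\sum_T(r-|T|)P(T,T)=\frac{rN}4+\sum_T\Big(\frac r2-|T|\Big)\Big(P(T,T)-\frac12\Big)\le\frac{rN}4+\sqrt{3\eta r}\,N .$$
Comparison with (3.10) yields $\sqrt r/8\le3/2+47\sqrt{\eta r}=3/2+0.047\sqrt r$. This is false, since $r\ge\ell/2\ge10^{11}$. $\square$

**Proof of Theorem 2.2.** Let $h$ be the plateau minus $g$, and let $S$ be the support of $h$. In (3.7) we have $c_w=0$ for $|w|>d$, so $G$ has degree at most $d$. For a small constant $c_1>0$, take
$$m=\lfloor n/2\rfloor,\quad d=\lfloor c_1n^{1/3}/\log^{2/3}n\rfloor,\quad \ell=\lceil(10^6d\log n)^2\rceil,\quad s=\lfloor m/\ell\rfloor .$$
For large $n$, Lemma 3.1 applies to every stretch, so (3.8) holds with $\eta=10^{-6}$. Since $d\ell=O(c_1^3n)$, we have $s\eta\ge2d$ when $c_1$ is small enough. If $K\le2^{d/4}$, both terms of (3.8) are $o(1)$. $\square$

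**Proof of Theorem 2.3.** Let $h=\max g-g$, and let $S$ be its support. Take $m=\lfloor n/2\rfloor$, $d=\lfloor n/20\rfloor$, $\ell=1$ and $s=\lfloor n/4\rfloor$. Now all $c_w$ are nonnegative, and $c_w=0$ for $|w|>d$. Hence
$$\sum_{i\in U}\big(G(\emptyset)-G(\{i\})\big)=\sum_w|w|\,c_w\le d\,G(\emptyset).$$
Every term on the left is nonnegative, and a halving edge $(\emptyset,i)$ contributes at least $G(\emptyset)/2>0$. So at most $2d$ of these edges are halving. Each stretch begins with $|U|\ge n/4$, and therefore (3.8) holds with $\eta=0.6$. For $K\le2^{n/50}$, both of its terms are $o(1)$. $\square$

On an arbitrary instance we know only the signs of the high-order coefficients in (3.7). The next lemma uses nothing more.

**Lemma 3.2.** *Let $G$ be as in (3.7), with $c_w\le0$ for $|w|>d$, where $d\ge1$. Then every set $V\subseteq U$ of size $8d$ contains a non-halving edge. Moreover, at least a $2^{-16d}$ fraction of the orderings of $V$ are non-halving.*

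**Proof.** For $Y\subseteq V$ put
$$\Gamma(Y)=G(V\setminus Y)=\sum_{v\subseteq Y}\gamma_v,\qquad\text{where }\gamma_v=\sum_{w:\,w\cap V=v}c_w .$$
Then $\gamma_v\le0$ for $|v|>d$. If all edges inside $V$ were halving, we would have $0<\Gamma(Y)\le2^{|Y|-8d}\,\Gamma(V)$ for all $Y$. Möbius inversion would then give $\gamma_v\le2^d2^{d-8d}\,\Gamma(V)=64^{-d}\,\Gamma(V)$ for $|v|\le d$. There are at most $(8e)^d$ such sets $v$, so
$$\Gamma(V)\le\sum_{|v|\le d}\gamma_v\le(e/8)^d\,\Gamma(V),$$
a contradiction.

Let $(T,i)$ be a non-halving edge, and put $\ell=8d$. A random ordering of $V$ begins with the elements of $T$ followed by $i$ with probability $1/\big(\ell\binom{\ell-1}{|T|}\big)\ge4^{-\ell}$. $\square$

**Proof of Theorem 2.4.** Let $K=n^{(\log n)/200}$, and let $S$ consist of the assignments that dominate at most $K$ assignments. A best member of $S$ dominates all of $S$, so $|S|\le K$. Also, $S=\{z:g(z)<\theta\}$ for a suitable $\theta$. With $h=\theta-g$, a run is positive exactly when its output lies in $S$.

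Take $m=\lfloor\sqrt n\rfloor$, $d=\lfloor(\log n)/40\rfloor$, $\ell=8d$ and $s=\lfloor m/\ell\rfloor$. By Lemma 3.2, inequality (3.8) holds with $\eta=2^{-16d}\ge n^{-0.4}$. For large $n$ we have $s\eta\ge2d$. Finally,
$$K^2(m/n)^{d+1}\le n^{(\log n)/100-(\log n)/80}=o(1).\qquad\square$$

**Proof of Theorem 2.5.** For the lower bound, take $m=\lfloor n/2\rfloor$, $d=\lfloor\sqrt n/4\rfloor-1$ and $K=2^{d/2}$. Define $S$ and $h$ from $K$ as in the preceding proof. Since $K^2(m/n)^{d+1}\le1/2$, some order of $n-m$ variables gives a localized run.

We have $8d(d+1)\le m$. By Lemma 3.2, the order can be continued with $d+1$ non-halving stretches of length $8d$. The resulting run is not positive, so its output dominates more than $K\ge2^{\sqrt n/8-1}$ assignments.

For the upper bound, put $\lambda=1+1/n$ and $q_z=\min\{1,\,250n^32^{-|z|}\}$. Independently for each $z$, let $h(z)=\lambda^{|z|}/q_z$ with probability $q_z$, and $h(z)=0$ otherwise. The expected size of the support is at most $250n^3(3/2)^n$. With probability at least $1/2$, its size is at most twice this bound.

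The sum $H(\emptyset,U)$ has mean $\nu=(1+\lambda)^{|U|}\ge2^{|U|}$. Each of its nonconstant terms lies in $[0,b]$, where $b=e\,2^{|U|}/(250n^3)$. With $\xi=1/(5n)$, Bernstein's inequality gives
$$\Pr\big[\,|H(\emptyset,U)-\nu|>\xi\nu\,\big]\le2\exp\big(-\xi^2\nu/(3b)\big)\le2e^{-n}.$$
For $n\ge5$ we have $2^{n+1}e^{-n}<1/2$. Hence some $h$, supported on at most $500n^3(3/2)^n$ assignments, satisfies
$$\frac{H(\emptyset,U)}{H(\emptyset,U-i)}\ge\Big(2+\frac1n\Big)\frac{1-\xi}{1+\xi}>2\qquad\text{for all }U\text{ and all }i\in U,$$
with all these sums positive. In every order, the algorithm therefore sets every variable to true. Since $h(\emptyset)=1$, the output dominates only assignments in the support of $h$. $\square$

**Proof of Theorem 2.6.** Answer every query by 0, and let $y$ be the resulting output. Let $\Phi$ be the rational linear map that sends a function $h$ to the vector consisting of $h(y)$ and the queried differences, evaluated for $h$. Its rank is at most $q+1$. So there is a set $S$ of at most $q+1$ assignments whose indicator functions are mapped to a spanning set of the image of $\Phi$.

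Put $h=-1$ outside $S$, and choose rational values on $S$ so that $\Phi h=0$. On an instance with cost function $h$, every query has answer 0, and the output is $y$. Since $h(y)=0$, it dominates only members of $S$. $\square$

## 4. Conclusion

Changing the order of the variables improves the dominance number $n+1$ of Johnson's algorithm, but only to a limited extent. A random order makes it superpolynomial, while leaving it at most $\exp(n^{1/3+o(1)})$. No choice of order prevents an exponentially small dominance ratio.

For flat instances, the proofs explain the exponent $1/3$. Up to logarithmic factors, an exceptional set of size $2^d$ allows the algorithm about $d$ departures from a fixed assignment. Between departures, it can hold the algorithm for about $d^2$ steps.

Two gaps remain. The first concerns instances that are not flat, where we have shown only that $n^{\Omega(\log n)}\le F_{\rm rand}(n)\le\exp(n^{1/3+o(1)})$. Is $F_{\rm rand}(n)\ge\exp(n^c)$ for some $c>0$? The second is whether $F_{\rm best}(n)$ is exponential in $n$.
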